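# Last-iterate convergence of sequential splitting for monotone equilibrium problems on bounded sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential splitting algorithm that applies the resolvents of $m\ge 2$ bifunctions one after another. The feasible set is a bounded closed convex subset of a Hilbert space, and every component is monotone and partially $\tau$-Hölder continuous. No strong monotonicity is assumed and no averages are taken. For nonincreasing step sizes $\lambda_k$, we prove that the Minty gap of the iterates tends to zero on every such problem if and only if $\lambda_k\to0$ and $\sum\lambda_k^2=\infty$. Thus the classical assumption of square summability has to be reversed. With step sizes chosen for a horizon of $N$ iterations, the last iterate has gap $O(N^{-\tau/2})$ if $\tau<1$ and $O(N^{-1/2}\ln N)$ if $\tau=1$. No choice of step sizes and no averaging of the iterates improves the order $N^{-\tau/2}$. We also treat maximal monotone operators without any continuity assumption, provided that the sum has a zero, the last operator has a bounded domain and the step sizes vary slowly.

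**Mathematics Subject Classification (2010):** 47H05, 47J25, 65K15, 90C33.

**Keywords:** Equilibrium problem, splitting algorithm, monotonicity, last-iterate convergence, step sizes.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem
$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0 \text{ for all } y\in C \qquad EP(f,C)$$
includes convex programs, variational inequalities, saddle point problems and Nash games [6].

When $f=f_1+\dots+f_m$, the simplest way to use the decomposition is to take a proximal step for each component in turn. This algorithm carries a single vector from one iteration to the next. By contrast, stationary resolvent splittings that evaluate each resolvent once need $m-1$ vectors [15, 19]. The price of this economy is that the step sizes $\lambda_k$ must tend to zero.

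The classical theory also requires $\sum\lambda_k^2<\infty$, so that the splitting errors are summable. Under this condition and $\sum\lambda_k=\infty$, Lions [14] and Passty [17] proved weak convergence of *weighted averages* of the iterates for monotone operators. Ergodic theorems for equilibrium problems appear in [2, 16], and a stochastic version appears in [5].

Convergence of the iterates themselves is known under additional structure, for instance in convex minimization [4]. For strongly pseudomonotone equilibrium problems, with one convex program per component, it was proved by Anh and Hai [1] for two components and by Hai and Thuong [11] for three. The condition $\sum\lambda_k^{2/(2-\tau)}<\infty$ used in [11] again implies square summability. For smooth monotone problems, Chae, Yun and Kim [8] obtain convergence of a component-wise extragradient method by adding symmetric sweeps and an anchoring step.

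This leaves a basic question. Can the plain sequential algorithm solve a merely monotone, nonsmooth problem without averaging? For one operator, Brézis and Lions [7] showed that the right condition is $\sum\lambda_k^2=\infty$. A proximal step dissipates an amount of order $\lambda_k^2$, and this must be enough to stop a rotation. For several components, however, the usual bound on the splitting error is of order $\lambda_k^{2/(2-\tau)}$. It is at least as large as the dissipation, and it is not summable in this regime.

We show that the Brézis–Lions threshold nevertheless survives splitting. Assume that $C$ is bounded and that each $f_i$ is monotone and partially $\tau$-Hölder continuous, with the standard convexity and semicontinuity properties. Our results are the following.

- For nonincreasing steps, the gap of the iterates tends to zero on all such problems exactly when $\lambda_k\to0$ and $\sum\lambda_k^2=\infty$. This criterion depends on neither $m\ge2$ nor $\tau$ (Theorem 3.2).
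- With steps chosen for a given horizon $N$, the last iterate attains the order $N^{-\tau/2}$, with an extra logarithm when $\tau=1$ (Theorem 3.5). This order is optimal for the algorithm even if averaging is allowed (Example 4.3).
- If the components are also Lipschitz-type continuous and $\sum\lambda_k^{5/2}<\infty$, the convergence in Theorem 3.2 persists when each resolvent is replaced by two convex programs (Corollary 3.6).

Theorem 3.7 removes the continuity assumption in the setting of maximal monotone operators. It requires slowly varying steps, a zero of the sum and a bounded domain for the last operator.

The main idea is to compare the trajectory with a delayed copy of itself, instead of with a solution. The two copies make nearly the same splitting error, so only the *difference* of their step sizes has to be paid for. A random clock keeps the delay almost constant over an arbitrarily long horizon.

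Section 2 collects preliminaries. Section 3 presents the algorithm and its convergence analysis. The examples in Section 4 establish sharpness.

## 2. Preliminaries

All bifunctions in this paper are real-valued on $C\times C$ and vanish on the diagonal. We write $P_C$ for the projection onto $C$.

**Definition 2.1.** A bifunction $g$ is called

1. *monotone* if $g(x,y)+g(y,x)\le0$ for all $x,y\in C$;
2. *partially $\tau$-Hölder continuous* with constant $L$, where $\tau\in(0,1]$, if either $|g(x,y)-g(z,y)|\le L\|x-z\|^\tau$ for all $x,y,z\in C$, or $|g(x,y)-g(x,z)|\le L\|y-z\|^\tau$ for all $x,y,z\in C$;
3. *$Q$-Lipschitz-type continuous* if $|g(x,y)+g(y,z)-g(x,z)|\le Q\|x-y\|\|y-z\|$ for all $x,y,z\in C$;
4. *regular* if each $g(x,\cdot)$ is convex and lower semicontinuous, and $\limsup_{t\downarrow0}g(tz+(1-t)x,y)\le g(x,y)$ for all $x,y,z\in C$.

The second and third notions come from [1, 11]. If $g$ is monotone and partially $\tau$-Hölder continuous, then for all $x,y,x',y'\in C$,
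$$|g(x,y)|\le L\|x-y\|^\tau,\qquad g(x,y)+g(y',x')\le L\|x-x'\|^\tau+L\|y-y'\|^\tau. \tag{2.1}$$
To obtain the second inequality, compare its left side with $g(x',y)+g(y,x')$ in the first Hölder case, and with $g(x,y')+g(y',x)$ in the second.

**Lemma 2.2.** [6, 9] *Let $g$ be monotone and regular.*

(a) *For $x\in H$ and $\lambda>0$ there is a unique $z=J_{\lambda g}(x)\in C$ such that*
$$\lambda g(z,y)\ge\langle x-z,y-z\rangle\quad\forall y\in C.$$
*The resolvent $J=J_{\lambda g}$ is firmly nonexpansive, that is,*
$$\|Jx-Jx'\|^2+\|(x-Jx)-(x'-Jx')\|^2\le\|x-x'\|^2\quad\forall x,x'\in H.$$

(b) *A point $z\in C$ solves $EP(g,C)$ if and only if $g(y,z)\le0$ for all $y\in C$.*

We measure accuracy by the *Minty gap*
$$\Gamma(z):=\sup_{y\in C}f(y,z),\qquad z\in C.$$
For monotone regular $f$, it is nonnegative and weakly lower semicontinuous, and it vanishes exactly at the solutions. If $f(x,y)=\varphi(y)-\varphi(x)$, then $\Gamma(z)=\varphi(z)-\inf_C\varphi$.

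The next estimate is standard.

**Lemma 2.3.** *Let $J_1,\dots,J_m:H\to H$ be firmly nonexpansive. Suppose that $S=J_m\cdots J_1$ maps a closed convex set $K$ of diameter at most $1$ into itself. If $x^0\in K$ and $x^{k+1}=Sx^k$, then $\|x^n-x^{n+1}\|^2\le m/(n+1)$.*

*Proof.* By the Browder–Göhde–Kirk theorem [3], $S$ has a fixed point $p\in K$. Add the $m$ inequalities of firm nonexpansiveness along the sweeps starting at $x^k$ and at $p$. The displacements in the second sweep sum to zero, so the Cauchy–Schwarz inequality gives
$$\|x^k-x^{k+1}\|^2\le m\big(\|x^k-p\|^2-\|x^{k+1}-p\|^2\big).$$
Sum over $k\le n$, and use that $\|x^k-x^{k+1}\|$ is nonincreasing. □

For a sequence of step sizes we put $t_k:=\sum_{j<k}\lambda_j$.

**Lemma 2.4.** *Let $\{\lambda_k\}\subset(0,1]$ be nonincreasing with $\sum\lambda_k^2=\infty$. Given $T>0$ and $n_0$, let $n_{r+1}$ be the first index with $t_{n_{r+1}}\ge t_{n_r}+T$, and put $M_r:=n_{r+1}-n_r$. Then $\sum_r1/M_r=\infty$.*

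*Proof.* We have $M_r\lambda_{n_{r+1}}\le t_{n_{r+1}}-t_{n_r}\le T+1$. Hence
$$\sum_{n_{r+1}\le k<n_{r+2}}\lambda_k^2\le(T+1)\lambda_{n_{r+1}}\le\frac{(T+1)^2}{M_r}.$$
Summing over $r$ proves the claim. □

## 3. Sequential splitting algorithm

We consider $EP(f,C)$ with $f=f_1+\dots+f_m$ and $m\ge2$.

**Assumption 1.**

**A.1** The set $C$ has diameter at most $D$, where $0<D<\infty$.

**A.2** Each $f_i$ is monotone and regular.

**A.3** Each $f_i$ is partially $\tau$-Hölder continuous with constant $L>0$.

For example, a component may be $\langle F(x),y-x\rangle$, with $F$ monotone, hemicontinuous and bounded on $C$. It may also be $\varphi(y)-\varphi(x)$, with $\varphi$ convex and $\tau$-Hölder continuous.

**Algorithm 3.1.** (Sequential splitting)

**Step 0.** Choose $x^0\in C$ and $\{\lambda_k\}\subset(0,\infty)$. Set $k=0$.

**Step 1.** Compute
$$x_0^k=x^k,\qquad x_i^k=J_{\lambda_kf_i}(x_{i-1}^k)\quad(i=1,\dots,m),\qquad x^{k+1}=x_m^k.$$

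**Step 2.** Replace $k$ by $k+1$ and return to Step 1.

This is the scheme of [16, 17]. For components of the form $\varphi(y)-\varphi(x)$, its steps coincide with those of [11].

**Theorem 3.2.** *Fix $m\ge2$ and $\tau\in(0,1]$, and let $\{\lambda_k\}$ be positive and nonincreasing. The following are equivalent.*

(a) *For every problem satisfying Assumption 1 and every $x^0\in C$, Algorithm 3.1 gives $\Gamma(x^k)\to0$.*

(b) *$\lambda_k\to0$ and $\sum_k\lambda_k^2=\infty$.*

*Under Assumption 1 and (b), every weak cluster point of $\{x^k\}$ is a solution. In particular, if the solution is unique, then $\{x^k\}$ converges weakly to it.*

In the proofs we take $L=D=1$. The general case follows by replacing $x$, $f_i$ and $\lambda_k$ with $x/D$, $f_i/(LD^\tau)$ and $\lambda_kLD^{\tau-2}$. Put
$$\theta:=\frac{\tau}{2-\tau},\qquad u_i^k:=\frac{x_{i-1}^k-x_i^k}{\lambda_k},\qquad v^k:=\sum_{i=1}^mu_i^k=\frac{x^k-x^{k+1}}{\lambda_k},$$
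and
$$P_{k,l}:=2\langle v^k-v^l,x^{k+1}-x^{l+1}\rangle+\lambda_l\|v^k-v^l\|^2.$$

We need two lemmas. The first estimates one sweep and compares two sweeps.

**Lemma 3.3.** *Under Assumption 1, for all $k$ and all $y,z\in C$,*
$$f(y,z)\le\langle v^k,x^{k+1}-y\rangle+m\|x^{k+1}-z\|^\tau+m^2\lambda_k^\theta. \tag{3.1}$$
*If $\lambda_l\le\lambda_k$, then, with $c:=4m^3/\theta$,*
$$P_{k,l}\ge\frac{\lambda_l}{2m}\|v^k-v^l\|^2-m^3\frac{(\lambda_k-\lambda_l)^2}{\lambda_l}\lambda_k^{\theta-1}, \tag{3.2}$$
$$P_{k,l}\ge\frac{\lambda_l}{2m}\|v^k-v^l\|^2-c\,(\lambda_k^\theta-\lambda_l^\theta). \tag{3.3}$$

*Proof.* The definition of the resolvent gives
$$\langle u_i^k,y-x_i^k\rangle\le f_i(x_i^k,y)\quad\forall y\in C. \tag{3.4}$$
Taking $y=x_{i-1}^k$ and using (2.1), we get $\lambda_k\|u_i^k\|^2\le(\lambda_k\|u_i^k\|)^\tau$. Therefore
$$\|x_i^k-x_{i-1}^k\|\le\lambda_k^{1/(2-\tau)},\qquad\|u_i^k\|^2\le\lambda_k^{\theta-1}. \tag{3.5}$$

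Let $T_i^k:=\sum_{j>i}u_j^k$, so that $x_i^k=x^{k+1}+\lambda_kT_i^k$. By (3.5), both $\|x_i^k-x^{k+1}\|^\tau$ and $|\langle u_i^k,x_i^k-x^{k+1}\rangle|$ are at most $(m-i)\lambda_k^\theta$. Summing (3.4) over $i$ yields
$$\langle v^k,y-x^{k+1}\rangle\le\sum_if_i(x_i^k,y)+\frac{m^2}{2}\lambda_k^\theta. \tag{3.6}$$
By (2.1),
$$f_i(x_i^k,y)+f_i(y,z)\le\|x^{k+1}-z\|^\tau+(m-i)\lambda_k^\theta.$$
Together with (3.6), this proves (3.1).

Now put $w_i:=u_i^k-u_i^l$ and $w:=\sum_iw_i=v^k-v^l$. From (3.4) and the monotonicity of $f_i$, we have $\langle w_i,x_i^k-x_i^l\rangle\ge0$. Moreover,
$$x_i^k-x_i^l=x^{k+1}-x^{l+1}+\lambda_l\sum_{j>i}w_j+(\lambda_k-\lambda_l)T_i^k.$$
Since $2\sum_{i<j}\langle w_i,w_j\rangle=\|w\|^2-\sum_i\|w_i\|^2$, summation over $i$ and Young's inequality give
$$\begin{aligned}P_{k,l}&\ge\lambda_l\sum_i\|w_i\|^2-2(\lambda_k-\lambda_l)\sum_i\langle w_i,T_i^k\rangle\\&\ge\frac{\lambda_l}{2}\sum_i\|w_i\|^2-\frac{2(\lambda_k-\lambda_l)^2}{\lambda_l}\sum_i\|T_i^k\|^2.\end{aligned} \tag{3.7}$$
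Here $\sum_i\|w_i\|^2\ge\|w\|^2/m$ and $\sum_i\|T_i^k\|^2\le m^3\lambda_k^{\theta-1}/3$. This proves (3.2).

By concavity, $\lambda_k^\theta-\lambda_l^\theta\ge\theta\lambda_k^{\theta-1}(\lambda_k-\lambda_l)$. Hence (3.2) implies (3.3) when $\lambda_l\ge\lambda_k/2$.

Suppose that $\lambda_l<\lambda_k/2$. Add (3.6) for the index $k$ with $y=x^{l+1}$ and for the index $l$ with $y=x^{k+1}$. By (2.1),
$$f_i(x_i^k,x^{l+1})+f_i(x_i^l,x^{k+1})\le(m-i)(\lambda_k^\theta+\lambda_l^\theta).$$
Thus $\langle w,x^{k+1}-x^{l+1}\rangle\ge-2m^2\lambda_k^\theta$, and so $P_{k,l}\ge\lambda_l\|w\|^2-4m^2\lambda_k^\theta$. In this case $\lambda_k^\theta-\lambda_l^\theta\ge\theta\lambda_k^\theta/2$, and (3.3) follows again. □

Suppose now that condition (b) of Theorem 3.2 holds. After discarding finitely many iterations, we may assume that $\lambda_0\le1$. For every $y$,
$$2\lambda_k\langle v^k,x^{k+1}-y\rangle\le\|x^k-y\|^2-\|x^{k+1}-y\|^2. \tag{3.8}$$
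Combining this with (3.1) for $y=z=x^n$, we find $\|x^l-x^n\|^2\le4m^2(t_l-t_n)$ for $l\ge n$. Let $x(t)$, $t\ge0$, be the piecewise linear curve with $x(t_k)=x^k$. Then
$$\|x(t)-x(t')\|\le6m\sqrt{|t-t'|}. \tag{3.9}$$

The second lemma compares this curve with its delayed copy.

**Lemma 3.4.** *In this setting, fix $s>0$ and $\varepsilon\in(0,1)$, and put $e(t):=x(t-s)-x(t)$. For every sufficiently large $n$ and every $N>n$, the following hold.*

(a) *$\|e(t_N)\|\le\|e(t_l)\|+3\varepsilon$ for $n\le l\le N$.*

(b) *There are $d^n,\dots,d^N\in H$ such that $\|d^l-e(t_l)\|\le\varepsilon$ for $n\le l\le N$, and*
$$\sum_{l=n}^{N-1}\|d^{l+1}-d^l\|^2\le4m.$$

*Proof.* Write $\lambda(t):=\lambda_k$ for $t_k\le t<t_{k+1}$. Choose $\rho\in(0,s)$ with $36m^2\rho\le\varepsilon^2/2$. Let $n$ be so large that $t_n\ge2s$ and that $h:=\lambda(t_n-2s)$ satisfies
$$h\le\rho,\qquad\frac{4(h^2+2sh)}{\rho^2}\le\frac{\varepsilon^2}{2},\qquad2csh^\theta\le\varepsilon^2. \tag{3.10}$$

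*The random clock.* We define random indices $K_l$, delays $\sigma_l$ and vectors $Z_l$ backwards, for $l=N,N-1,\dots,n$. Let $K_N$ be the largest $k$ with $t_k\le t_N-s$. Whenever $K_l$ is defined, set
$$\sigma_l:=t_l-t_{K_l},\qquad Z_l:=x^{K_l}-x^l.$$
In particular, $0\le\sigma_N-s\le h$.

Call step $l$ *active* if $|\sigma_{l+1}-s|\le\rho$. At an active step write $K_{l+1}=k+1$. Since $0<\sigma_{l+1}<2s$, we have $0\le k<l$, and hence $\lambda_l\le\lambda_k$. Set
$$K_l:=\begin{cases}k&\text{with probability }\lambda_l/\lambda_k,\\k+1&\text{otherwise.}\end{cases}$$
At an inactive step set $\sigma_l:=\sigma_{l+1}$ and $Z_l:=Z_{l+1}$. All remaining steps are then inactive too. In all cases $\|Z_l\|\le1$. Let $\mathbb E_l$ denote expectation conditional on the choices made before step $l$.

*The total mismatch of the step sizes is small.* At an active step, every $t\in[t_l,t_{l+1})$ satisfies $t-2s<t_{k+1}$, so that $\lambda(t-2s)\ge\lambda_k$. Consequently, for $p\in\{1,\theta\}$ and along every realization,
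$$\begin{aligned}\sum_{l\text{ active}}\lambda_l(\lambda_k^p-\lambda_l^p)&\le\int_{t_n}^{t_N}\big(\lambda(t-2s)^p-\lambda(t)^p\big)\,dt\\&\le\int_{t_n-2s}^{t_n}\lambda(t)^p\,dt\le2sh^p,\end{aligned} \tag{3.11}$$
where $k=K_{l+1}-1$. This bound does not depend on $N$.

*The delay stays close to $s$.* At an active step,
$$\sigma_l-\sigma_{l+1}=\lambda_k\mathbf 1_{\{K_l=k\}}-\lambda_l.$$
This increment has conditional mean zero and conditional variance $\lambda_l(\lambda_k-\lambda_l)$. By the orthogonality of martingale increments and (3.11),
$$\mathbb E(\sigma_l-s)^2\le h^2+2sh.$$
If $|\sigma_l-s|\le\rho$, then $K_l$ is defined and $\|Z_l-e(t_l)\|\le6m\sqrt\rho$ by (3.9). Otherwise this norm is at most $2$. Chebyshev's inequality and (3.10) give
$$\mathbb E\|Z_l-e(t_l)\|^2\le\varepsilon^2\qquad(n\le l\le N). \tag{3.12}$$

*Dissipation.* Put $W_l:=v^k-v^l$ at an active step and $W_l:=0$ otherwise. Since $x^k=x^{k+1}+\lambda_kv^k$ and $x^l=x^{l+1}+\lambda_lv^l$, we have
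$$\mathbb E_lZ_l=Z_{l+1}+\lambda_lW_l. \tag{3.13}$$
At an active step, Jensen's inequality and (3.3) yield
$$\begin{aligned}\mathbb E_l\|Z_l\|^2&\ge\|Z_{l+1}\|^2+\lambda_lP_{k,l}\\&\ge\|Z_{l+1}\|^2+\frac{\lambda_l^2}{2m}\|W_l\|^2-c\lambda_l(\lambda_k^\theta-\lambda_l^\theta).\end{aligned}$$
Take expectations and sum, using (3.10) and (3.11). Since $Z_N$ is deterministic,
$$\|Z_N\|^2+\frac1{2m}\sum_{j=l}^{N-1}\lambda_j^2\,\mathbb E\|W_j\|^2\le\mathbb E\|Z_l\|^2+\varepsilon^2. \tag{3.14}$$

From (3.12) and (3.14),
$$\|e(t_N)\|\le\|Z_N\|+\varepsilon\le(\mathbb E\|Z_l\|^2)^{1/2}+2\varepsilon\le\|e(t_l)\|+3\varepsilon,$$
which is (a). For (b), take $d^l:=\mathbb EZ_l$. Then $\|d^l-e(t_l)\|\le\varepsilon$ by (3.12), and $d^l-d^{l+1}=\lambda_l\mathbb EW_l$ by (3.13). Inequality (3.14) with $l=n$ bounds the required sum by $2m(1+\varepsilon^2)\le4m$. □

*Proof of Theorem 3.2.* Examples 4.1 and 4.2 show that (a) implies (b). Assume (b), with $\lambda_0\le1$ as above. We first prove that, for every $s>0$,
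$$e(t_N)=x(t_N-s)-x^N\to0. \tag{3.15}$$

Suppose instead that $\|e(t_N)\|>\gamma>0$ for infinitely many $N$. Put $\varepsilon:=\gamma/20$. Take $n$ as in Lemma 3.4, and so large that $\|e(t)-e(t_l)\|\le\varepsilon$ whenever $l\ge n$ and $t\in[t_l,t_{l+1}]$. This is possible by (3.9). Lemma 3.4(a) gives
$$\|e(t_l)\|\ge\gamma-3\varepsilon\quad\forall l\ge n.$$

Choose an integer $q\ge1/\varepsilon$. Define $n_r$ and $M_r$ as in Lemma 2.4, with $n_0=n$ and $T=qs$. For $t=t_{n_r}$, telescoping gives
$$\Big\|\frac1q\sum_{j=1}^qe(t+js)\Big\|=\frac{\|x(t)-x(t+T)\|}{q}\le\varepsilon.$$
Hence $\|e(t+js)-e(t)\|\ge\gamma-4\varepsilon$ for some $j\le q$. It follows that $\|e(t_l)-e(t_{n_r})\|\ge\gamma-5\varepsilon$ for some $l\in[n_r,n_{r+1}]$.

If $N\ge n_{r+1}$, the vectors of Lemma 3.4(b) therefore satisfy $\|d^l-d^{n_r}\|\ge\gamma-7\varepsilon\ge\gamma/2$. By the Cauchy–Schwarz inequality,
$$\sum_{n_r\le j<n_{r+1}}\|d^{j+1}-d^j\|^2\ge\frac{\gamma^2}{4M_r}.$$
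Summing over all $r$ with $n_{r+1}\le N$ and letting $N\to\infty$, we obtain $\sum_r1/M_r\le16m/\gamma^2$. This contradicts Lemma 2.4 and proves (3.15).

By (3.9), the convergence in (3.15) is uniform for $s\in[0,2]$. For large $N$, choose $n=n(N)$ with $1\le t_N-t_n\le2$. Then $n(N)\to\infty$ and
$$\delta_N:=\max_{n\le k\le N}\|x^k-x^N\|\to0.$$
Multiply (3.1) by $\lambda_k$ and sum over $n\le k<N$. By (3.8), the inner products contribute at most
$$\tfrac12\big(\|x^n-y\|^2-\|x^N-y\|^2\big)\le\delta_N.$$
Dividing by $t_N-t_n$ and taking the supremum over $y$, we get
$$\Gamma(z)\le\delta_N+m\delta_N^\tau+m^2\lambda_{n(N)}^\theta+m\|z-x^N\|^\tau\quad\forall z\in C. \tag{3.16}$$
With $z=x^N$ this proves (a). The remaining assertions follow from the weak lower semicontinuity of $\Gamma$ and the weak compactness of $C$. □

We turn to the rate. The following schedule first slows the trajectory down with large constant steps. It then decreases the steps gradually enough that the trajectory remains slow.

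**Theorem 3.5.** *Let Assumption 1 hold, let $n\ge2$, and put $\bar\lambda:=D^{2-\tau}/L$. Take $\lambda_k=\bar\lambda$ for $0\le k\le n$ and $\lambda_{n+j}=\bar\lambda\mu_j$ for $0\le j\le n$, where*
$$\mu_j:=\begin{cases}\Big(1+\dfrac jn\big(n^{(1-\tau)/2}-1\big)\Big)^{-\frac{2-\tau}{1-\tau}}&\text{if }\tau<1,\\[2mm] n^{-j/(2n)}&\text{if }\tau=1.\end{cases}$$
*Then, with the convention $2/0=\infty$, Algorithm 3.1 satisfies*
$$\Gamma(x^{2n+1})\le2m^2\Big(1+\min\Big\{\ln n,\frac2{1-\tau}\Big\}\Big)\frac{LD^\tau}{n^{\tau/2}}.$$

*Proof.* Again let $L=D=1$. Lemma 2.3 gives $\|v^n\|^2\le m/n$. Since $x^{k+1}-x^{k+2}=\lambda_{k+1}v^{k+1}$, we have
$$P_{k,k+1}=\lambda_{k+1}\big(\|v^k\|^2-\|v^{k+1}\|^2\big). \tag{3.17}$$
Put $\beta:=(1-\tau)/(2-\tau)$, so that $\theta-1=-2\beta$. By (3.2) and (3.17),
$$\|v^{k+1}\|^2\le\|v^k\|^2+m^3\Big(\frac{\lambda_k}{\lambda_{k+1}}-1\Big)^2\lambda_k^{-2\beta}. \tag{3.18}$$

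Let $a:=(n^{(1-\tau)/2}-1)/(\beta n)$ if $\tau<1$, and $a:=(\ln n)/(2n)$ if $\tau=1$. Then $a\le1$, where for $\tau<1$ we use $n^{(1-\tau)/2}-1\le(1-\tau)(n-1)/2$. In the two cases, $\mu_j=(1+\beta aj)^{-1/\beta}$ and $\mu_j=e^{-aj}$, respectively. In both cases
$$\frac{\mu_j}{\mu_{j+1}}-1\le\exp(a\mu_j^\beta)-1\le2a\mu_j^\beta.$$
Summing (3.18) over $n\le k<2n$, we obtain $\|v^{2n}\|^2\le m/n+4m^3na^2$.

Now apply (3.1) with $k=2n$ and $z=x^{2n+1}$. Since $\mu_n^\theta=n^{-\tau/2}$,
$$\Gamma(x^{2n+1})\le\sqrt{m/n}+2m^{3/2}a\sqrt n+m^2n^{-\tau/2}.$$
For $\tau<1$,
$$a\sqrt n=n^{-\tau/2}\,\frac{1-n^{-(1-\tau)/2}}{\beta}\le n^{-\tau/2}\min\Big\{\ln n,\frac2{1-\tau}\Big\}.$$
The same upper bound is immediate for $\tau=1$. This proves the theorem. □

When the components are Lipschitz-type continuous, convex programs of the kind used in [11] can replace the resolvents.

**Corollary 3.6.** *Let Assumption 1 hold, and let each $f_i$ also be $Q$-Lipschitz-type continuous. Replace the resolvent step in Algorithm 3.1 by*
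$$y_i^k=\operatorname{argmin}\Big\{\lambda_kf_i(x_{i-1}^k,y)+\tfrac12\|y-x_{i-1}^k\|^2:y\in C\Big\},$$
$$x_i^k=\operatorname{argmin}\Big\{\lambda_kf_i(y_i^k,y)+\tfrac12\|y-x_{i-1}^k\|^2:y\in C\Big\}.$$
*If $\{\lambda_k\}$ is nonincreasing, $\sum\lambda_k^2=\infty$ and $\sum\lambda_k^{5/2}<\infty$, then $\Gamma(x^k)\to0$. One may take $\lambda_k=(k+1)^{-1/2}$.*

*Proof.* We normalize as before and keep the letter $Q$ for the rescaled constant. For $x,y\in C$, let $z=J_{\lambda f_i}(x)$, and let $p$ minimize $\lambda f_i(y,\cdot)+\frac12\|\cdot-x\|^2$ on $C$. Adding the inequalities
$$\lambda\big(f_i(y,z)-f_i(y,p)\big)\ge\langle x-p,z-p\rangle,\qquad\lambda f_i(z,p)\ge\langle x-z,p-z\rangle$$
gives $\|p-z\|^2\le\lambda Q\|y-z\|\|z-p\|$. Thus $\|p-z\|\le\lambda Q\|y-z\|$.

Apply this twice and use the bound $\|x-z\|\le\lambda^{1/(2-\tau)}$ from (3.5). For $\lambda_k\le1$, each modified step differs from the corresponding resolvent step by at most $Q^2\lambda_k^{5/2}$.

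For large $n$, run the exact algorithm from the modified iterate $x^n$, with steps $\lambda_n,\lambda_{n+1},\dots$. By nonexpansiveness, the two sequences stay within $r_n:=mQ^2\sum_{k\ge n}\lambda_k^{5/2}$ of each other. Inequality (3.16) for the exact sequence gives $\limsup_N\Gamma(x^N)\le mr_n^\tau$. Let $n\to\infty$. □

Inequality (3.7) uses no continuity. It therefore also applies to the operator setting of Passty [17], where the components may have different domains.

**Theorem 3.7.** *Let $A_1,\dots,A_m$ be maximal monotone operators on $H$, and let $D,L>0$. Suppose that $\operatorname{dom}A_m$ has diameter at most $D$. Suppose also that there are $x^*\in H$ and $u_i^*\in A_ix^*$ with $\sum_iu_i^*=0$ and $\|u_i^*\|\le L$. Run Algorithm 3.1 from $x^0\in\operatorname{dom}A_m$ with the resolvents $(I+\lambda_kA_i)^{-1}$, so that $u_i^k\in A_ix_i^k$.*

(a) *Let $\{\lambda_k\}$ be nonincreasing, with $\lambda_k\to0$ and*
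$$\sum_k\lambda_k^2=\infty,\qquad\sum_k\frac1{\lambda_k}\Big(\frac{\lambda_k}{\lambda_{k+1}}-1\Big)^2<\infty.$$
*For example, one may take $\lambda_k=(k+1)^{-\alpha}$ with $0<\alpha\le1/2$. Then $\sum_iu_i^k\to0$ and $x_i^k-x_{i-1}^k\to0$ strongly for every $i$. If $\sum_iA_i$ is maximal monotone, every weak cluster point of $\{x^k\}$ is a zero of it.*

(b) *With the steps of Theorem 3.5 for $\tau=1$, there is a constant $c_m$, depending only on $m$, such that*
$$\Big\|\sum_iu_i^{2n}\Big\|\le c_mL\frac{\ln n}{\sqrt n},\qquad\max_i\|x_i^{2n}-x_{i-1}^{2n}\|\le c_mD\sqrt{\frac{\ln n}{n}}.$$

*Proof.* Normalize $L=D=1$. Put $V_k:=\|v^k\|$ and $\eta_k:=\lambda_k/\lambda_{k+1}-1$. The constant $c_m$ may change from line to line.

The derivation of (3.7) remains valid when sweep $k$ is replaced by the stationary sweep with points $x^*$, vectors $u_i^*$ and step size $0$. Its left side is then $\langle v^l,x^l+x^{l+1}-2x^*\rangle\le2V_l$. Hence $\frac{\lambda_l}2\sum_i\|u_i^l-u_i^*\|^2\le2V_l+m^3\lambda_l$, and so
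$$\|u_i^l\|^2\le c_m(V_l/\lambda_l+1). \tag{3.19}$$
Using (3.7) with $l=k+1$, together with (3.17) and (3.19), we get
$$V_{k+1}^2+\frac1{2m}\|v^{k+1}-v^k\|^2\le V_k^2+c_m\eta_k^2(V_k/\lambda_k+1). \tag{3.20}$$
Summing this and solving the resulting quadratic inequality for the maximum gives
$$\max_{n\le k\le N}V_k\le V_n+c_m\sum_{k=n}^{N-1}\frac{\eta_k^2}{\lambda_k}+c_m\Big(\sum_{k=n}^{N-1}\eta_k^2\Big)^{1/2}. \tag{3.21}$$

(a) We may assume that $\lambda_0\le1$. By (3.21), $\{V_k\}$ is bounded. The error terms in (3.20) are therefore summable. Hence $V_k$ has a limit $\gamma$, and $\sum_k\|v^{k+1}-v^k\|^2<\infty$.

Suppose that $\gamma>0$, and apply Lemma 2.4 with $T=4/\gamma$. Since
$$\sum_{n_r\le k<n_{r+1}}\lambda_kv^k=x^{n_r}-x^{n_{r+1}},$$
a weighted mean of the vectors $v^k$ in this window has norm at most $\gamma/4$. For large $r$, one of them is thus at distance at least $\gamma/2$ from $v^{n_r}$. The window then contributes at least $\gamma^2/(4M_r)$ to $\sum_k\|v^{k+1}-v^k\|^2$, which contradicts Lemma 2.4.

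So $V_k\to0$. By (3.19), $\lambda_k\|u_i^k\|^2\to0$, and hence $x_i^k-x_{i-1}^k\to0$. For any $y$ and $a_i\in A_iy$, it follows that
$$0\le\sum_i\langle a_i-u_i^k,y-x_i^k\rangle=\Big\langle\sum_ia_i,y-x^{k+1}\Big\rangle+o(1).$$
Every weak cluster point $z$ therefore satisfies $\langle\sum_ia_i,y-z\rangle\ge0$. If the sum is maximal monotone, then $0\in\sum_iA_iz$.

(b) The closure of $\operatorname{dom}A_m$ is convex [3], so Lemma 2.3 gives $V_n\le\sqrt{m/n}$. For $n\le k<2n$ we have $\eta_k=\eta:=n^{1/(2n)}-1\le(\ln n)/n$. Moreover,
$$\sum_{k=n}^{2n-1}\frac{\eta^2}{\lambda_k}=\eta(\sqrt n-1)\le\frac{\ln n}{\sqrt n}.$$
The first estimate follows from (3.21). The second follows from (3.19) and $\lambda_{2n}=n^{-1/2}$. □

**Remark 3.8.** (a) Inequality (3.20) extends to splitting the monotonicity of the proximal residual used by Brézis and Lions [7]. Two-index comparisons of proximal sequences are classical; see Kobayashi [13] and the survey [18]. Cominetti, Soto and Vaisman [10] interpreted a related recursion through random walks. Lemma 3.4 adds control of nonsummable splitting errors, uniformly in the horizon, while retaining the dissipation.

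(b) Horizon-dependent step sizes are known to give optimal last iterates in convex minimization [12]. Those arguments use objective values, which are not available for a general monotone bifunction.

(c) If there are several solutions, we do not claim that the whole sequence converges to one of them. In finite dimensions, Theorem 3.2 shows that its distance to the solution set tends to zero.

## 4. Examples

In this section, components that are not specified are zero. We identify $\mathbb R^2$ with $\mathbb C$ when convenient. Since $C$ is bounded, Lipschitz continuity implies $\tau$-Hölder continuity for every $\tau\in(0,1]$. Examples 4.1–4.4 satisfy Assumption 1.

**Example 4.1.** (*Square summable steps fail*) This is the classical rotation. Let $C$ be the closed unit disc and $f_1(x,y)=\langle\mathrm ix,y-x\rangle$. Then $\Gamma(z)=|z|$ and $x^{k+1}=x^k/(1+\mathrm i\lambda_k)$. Hence
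$$\Gamma(x^N)=|x^0|\prod_{k<N}(1+\lambda_k^2)^{-1/2}.$$
For $x^0\ne0$, this tends to zero only if $\sum\lambda_k^2=\infty$.

The algorithm of [11] gives $x^{k+1}=P_C((1-\mathrm i\lambda_k)x^k)$ on this problem, so $|x^k|$ never decreases. Thus the second convex program in Corollary 3.6 cannot be omitted.

**Example 4.2.** (*The steps must vanish*) Let $C=[0,1]$, $f_1(x,y)=y-x$ and $f_2(x,y)=(x-y)/2$. Then $\Gamma(z)=z/2$ and $x^{k+1}\ge\min\{1,\lambda_k/2\}$. So $\Gamma(x^k)\to0$ forces $\lambda_k\to0$.

**Example 4.3.** (*The order $N^{-\tau/2}$ is optimal*) We use the thin wedge familiar from alternating projections. Given $N\ge1$, put $\eta=(8N)^{-1/2}$ and $\kappa=\eta^{\tau-1}/2$. Let
$$C=\{(a,b):0\le a\le\tfrac12,\ |b|\le\eta a\},$$
$$\varphi_1(a,b)=\kappa(\eta a-b),\qquad\varphi_2(a,b)=\kappa(\eta a+b),$$
and $f_i(x,y)=\varphi_i(y)-\varphi_i(x)$ for $i=1,2$. Each $\varphi_i$ is $2\kappa$-Lipschitz and takes values in $[0,\kappa\eta]$ on $C$. Therefore
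$$|\varphi_i(x)-\varphi_i(y)|\le(\kappa\eta)^{1-\tau}(2\kappa\|x-y\|)^\tau\le\|x-y\|^\tau,$$
and Assumption 1 holds with $L=D=1$.

The first resolvent is $P_C(x+\lambda\kappa(-\eta,1))$. It moves $x=(a,b)$ along the outer normal of the upper side of $C$, and stops no later than on that side. Its value is thus $x+t(-\eta,1)$ with
$$0\le t\le\frac{\eta a-b}{1+\eta^2}\le2\eta a.$$
So the first coordinate is multiplied by at least $1-2\eta^2$, whatever the step size. The same holds for the second resolvent.

Starting from $x^0=(1/2,0)$, all points computed in $N$ iterations have $a\ge(1-4N\eta^2)/2=1/4$. Since $\Gamma(a,b)=\eta^\tau a$, every convex combination $z$ of these points satisfies
$$\Gamma(z)\ge\tfrac14(8N)^{-\tau/2}\ge\tfrac1{12}N^{-\tau/2}.$$

**Example 4.4.** (*Oscillating steps can fail*) Let $C$ be the closed disc of radius $4$ centered at $0$, and let
$$f_1(x,y)=\langle\mathrm ix+1,y-x\rangle,\qquad f_2(x,y)=\langle-1,y-x\rangle.$$
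Then $\Gamma(z)=4|z|$. For $|x^k|\le3$ and $\lambda_k\le1$, the unconstrained resolvent steps stay in $C$, and
$$x^{k+1}=\frac{x^k+\mathrm i\lambda_k^2}{1+\mathrm i\lambda_k},\qquad(1+\lambda_k^2)|x^{k+1}|^2=|x^k|^2+2\lambda_k^2\operatorname{Im}x^k+\lambda_k^4.$$
In particular, $|x^{k+1}|\le3$.

Start from $x^0=1$. Take a *long* step when $\operatorname{Im}x^k\ge|x^k|/2$, and a *short* step otherwise. Let the $j$-th long step have size $j^{-1/2}$, and the $j$-th short step size $1/(4j)$. Then $\lambda_k\to0$.

A long step does not decrease $\min\{|x^k|,1\}$, and a short step decreases it by at most $2\lambda_k^2$. The total loss is at most $\pi^2/48<1/4$. Hence $\Gamma(x^k)\ge3$ for all $k$.

If there were only finitely many long steps, the argument of $x^k$ would tend to $-\infty$ with increments $-\lambda_k+O(\lambda_k^2)$. It would then enter the sector of long steps again, a contradiction. Thus $\sum\lambda_k^2=\infty$. So the assumption that the steps are nonincreasing cannot be dropped from Theorem 3.2.

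**Example 4.5.** (*Monotonicity of the sum is not enough*) Decompose the bifunction of Example 4.1 as
$$f_1(x,y)=\langle(1+\mathrm i)x,y-x\rangle,\qquad f_2(x,y)=-\langle x,y-x\rangle.$$
For $\lambda_k<1$, both resolvents are well defined and
$$x^{k+1}=P_C\Big(\frac{x^k}{(1-\lambda_k)(1+\lambda_k+\mathrm i\lambda_k)}\Big).$$
The squared modulus of the denominator is $(1-\lambda_k^2)^2+\lambda_k^2(1-\lambda_k)^2\le1$. Hence the gap never decreases.

## 5. Conclusion

For monotone, regular, partially Hölder continuous components on a bounded set, sequential splitting needs neither strong monotonicity nor averaging. Among nonincreasing step sizes, those that drive the gap to zero on every problem are exactly the vanishing sequences that are not square summable. With a known horizon, the last iterate attains the best order available to the algorithm when $\tau<1$, and comes within a factor $\ln N$ of it when $\tau=1$. We have not determined whether this logarithm is necessary, or what replaces the criterion on unbounded sets.
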